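# The Price of Generality in Additive Transfer Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider best arm identification under additive transfer, where each target mean is a sum of functions of the source means. Neopane, Ramdas and Singh conjectured that no algorithm for this setting recovers the optimal sample complexity of TopK identification. We prove the conjecture for all algorithms that access the transfer function through subexponentially many of the maximization queries used by their T-LUCB algorithm. On every TopK instance with gap $\Delta$, such an algorithm making $Q$ queries needs $\Omega(K^3\Delta^{-2}\log(1/\delta)/\log Q)$ samples. We determine the worst-case extra cost up to universal constants, for every $Q$ up to a constant fraction of the number of target arms. We also show that, in this model, the T-LUCB stopping rule is optimal up to logarithms on every combinatorial instance whose sets have equal size.

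## I. Introduction

This paper asks what an algorithm must pay on an easy problem for being correct on all additive transfer problems. In the framework of Neopane, Ramdas and Singh [1], a learner samples source arms in order to find the best target arm. Their T-LUCB algorithm handles every continuous additive transfer function, but its guarantee scales with the squared sparsity of the target arms. For TopK they report a loss of $K^2$, and they conjecture that no algorithm for the additive setting attains the optimal rate.

The conjecture needs a model of access, since an algorithm that reads all $\binom nK$ target arms can recognize TopK and run a specialized method. We use the access that T-LUCB itself needs: finding the target arms with the largest confidence bounds. We place no restriction on how an algorithm samples, which intervals it queries, or when it stops.

*a) Some Motivating Examples:*

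- **TopK with two close arms.** If only two arms lie near the boundary, LUCB needs about $\Delta^{-2}$ samples. T-LUCB also estimates the $K-1$ clearly good arms to accuracy $\Delta/K$, at a cost of about $K^3\Delta^{-2}$. We show that this apparent waste is unavoidable.
- **Offline solvers.** Combinatorial bandits with monotone nonlinear rewards usually assume a solver that returns the best decision for given means [2]. For monotone transfer functions, our queries amount to such a solver, extended to return the runner-up.
- **Dense linear transfer.** The analysis in [1] asks each of the $s$ source arms of a target arm to contribute at most a $1/s$ fraction of its gap. We show that half of them must be sampled nearly this accurately.

*b) Paper Outline:* Section II defines the query model, and Section III discusses earlier work. Section IV gives two algorithms that show our lower bounds are tight. Section V states the results, and Section VI discusses their limits. All proofs are in the Appendix.

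## II. Problem Setup

**Transfer Best Arm Identification.** There are $n$ source arms, and a pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ sample. There are $m$ target arms, which cannot be pulled, with means
$$\nu_a=f_a(\mu)=\sum_{i=1}^n f_{a,i}(\mu_i).$$
The goal is to return the best target arm $\star$. For $a\ne\star$ let $\Delta_a=\nu_\star-\nu_a$, and set $\Delta_\star=\Delta=\min_{a\neq\star}\Delta_a$. We write $N_i$ for the number of pulls of arm $i$ and $\tau=\sum_iN_i$.

**Queries.** For a box $R=\prod_i[l_i,u_i]$, let $U_R(a)=\max_Rf_a$ and $L_R(a)=\min_Rf_a$. These are the target confidence bounds of [1].

**Definition 1 (Query).** A query is a box $R$ together with a nonempty set $\mathcal T\subseteq[m]$. It returns the maximizer of $U_R$ and the maximizer of $L_R$ over $\mathcal T$, with ties broken by index. It also returns all component functions of these arms, which we say have been *read*. A query is *standard* if $|\mathcal T|\in\{1,m-1,m\}$.

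Standard queries can read any named arm, find the leader, or find the runner-up. T-LUCB makes two per round. An algorithm learns about $f$ only through queries, but it may have any guess of $f$ and $\mu$ built in.

**Definition 2 (Correctness).** An algorithm is *$\delta$-correct* if, on every instance $(f,\mu)$, it returns $\star$ with probability at least $1-\delta$. It is *$\delta$-sound* if, on every instance, it returns a suboptimal arm with probability at most $\delta$. It *solves* an instance with $Q$ queries (and $T$ samples) if, with probability at least $1/2$, it returns $\star$ within these limits.

A $\delta$-correct algorithm is $\delta$-sound, and it stays sound if we abort it after $T$ samples. Our lower bounds on $\mathbb E\tau$ therefore also apply to high-probability guarantees such as those of [1].

### A. Assumptions

Every $f_{a,i}$ is real-valued and continuous, and the best target arm is unique. Throughout, $\delta\le0.1$ and $Q\ge2$. Logarithms are natural, $c$ and $C$ denote positive universal constants, and $\tilde O$ hides constants and $\log\log$ factors.

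## III. Related Work

The closest work is [1], which proves upper bounds only. The TopK bound stated there is incorrect, as we explain in Appendix A.

When the rewards are promised to be linear, queries are no obstacle for TopK. LUCB [3] needs none, and CLUCB [4] attains the TopK rate up to logarithms with a maximization oracle. See also [5], [6]. Huang et al. [7] treat continuous separable rewards, and implement their algorithm with an oracle when the maximizer is "bi-monotone" in the means. Our results show that continuity and separability alone do not suffice.

Chen et al. [8] observe that algorithms built on per-arm confidence bounds lose a factor of $n$ on two disjoint sets. They also construct families on which every algorithm exceeds the change-of-measure bound. Our lower bounds assume nothing about the stopping rule, and they hold on every instance of TopK itself. Wang and Zhu [9] give an upper bound for linear rewards that improves logarithmically with the number of oracle calls. We know of no earlier lower bound on the cost of dropping the promise of linearity.

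We borrow several tools. The change of measure is from [10]. Hiding a peak from an oracle is a classical device [11], also used for certified optimization in [12]. Lemma 5 is in the spirit of entropy estimates [13]. The analysis of Algorithm 1 combines the midpoint argument of [3] with a charging argument like Pitt's for vertex cover [14].

### A. Covered Settings

**Linear Transfer Functions.** Here $f_a(x)=A_ax$ for a matrix $A$ with distinct nonzero rows. The support of row $a$ has size $s_a$.

**Combinatorial Pure Exploration (CPE).** Target arms are sets $M\subseteq[n]$ with $\nu_M=\sum_{i\in M}\mu_i$. We take all sets to have size $K$, as is the case for spanning trees and perfect matchings.

**TopK.** All $K$-subsets are target arms, where $2\le K<n$. For notation only, we order the means decreasingly. Then $\Delta=\mu_K-\mu_{K+1}$. With $\bar\mu=(\mu_K+\mu_{K+1})/2$, the usual complexity is $H=\sum_i(\mu_i-\bar\mu)^{-2}$.

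## IV. Algorithms

Both algorithms use source intervals $[l_i,u_i]=[\hat\mu_i-\beta(N_i),\hat\mu_i+\beta(N_i)]$ of width $w_i$, where
$$\beta(t)=C\sqrt{(\log\log 3t+\log(n/\delta))/t}.$$
By [15], all intervals contain their means at all times with probability at least $1-\delta/4$. We call this the *good event*. Let $t_\beta(x)$ be the least positive integer from which $2\beta(t)<x$ always holds, so that $t_\beta(x)=\tilde O(1+x^{-2}\log(n/\delta))$.

The *contribution* of source arm $i$ to target arm $a$ is the maximum minus the minimum of $f_{a,i}$ on $[l_i,u_i]$. T-LUCB pulls the largest contributor. Our first algorithm changes only this choice.

> **Algorithm 1: Proportional T-LUCB**
>
> Pull each source arm once. In round $t$, let $R$ be the current box of intervals.
> 1. Query for $B_t=\arg\max_aL_R(a)$ and $C_t=\arg\max_{a\ne B_t}U_R(a)$.
> 2. If $L_R(B_t)\ge U_R(C_t)$, return $B_t$.
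> 3. For each of $B_t$ and $C_t$, pull one source arm, drawn with probability proportional to its contribution (arbitrarily if all contributions vanish).

Our second algorithm guesses that $f$ is TopK, solves that problem without queries, and then checks the answer. The target arms are indexed by $K$-sets, and $d=K-1$. Lemma 5, applied with confidence $\delta/4$, supplies a number $W$ and at most $Q$ boxes in $\mathbb R^d$. The parameter $\Delta_0>0$ only ensures termination and may be arbitrarily small.

> **Algorithm 2: Cover and Verify**
> 1. Pull each source arm once, then repeat the following. Let $M$ hold the $K$ largest $l_i$. Let $i_0=\arg\min_{i\in M}l_i$, $j_0=\arg\max_{j\notin M}u_j$ and $\gamma=l_{i_0}-u_{j_0}$. If $\gamma\ge2\max(w_{i_0},w_{j_0})$, call the current box $R_0$ and go to step 2. Otherwise pull whichever of $i_0,j_0$ has the wider interval. If this would exceed $n\,t_\beta(\Delta_0/6)$ pulls in total, go to step 4.
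> 2. Pull each arm of $S=M\setminus\{i_0\}$ another $N=\lceil16d^2W^2/\gamma^2\rceil$ times. Scale the boxes by $N^{-1/2}$ and translate them by the averages of these new samples. Intersect each with $R_0$, leaving the coordinates outside $S$ as in $R_0$.
> 3. Read target arm $M$, and query each nonempty resulting box $R$ with $M$ excluded. Return $M$ if $L_R(M)>\max_{a\ne M}U_R(a)$ for all of them.
> 4. Otherwise run Algorithm 1 afresh with confidence $\delta/2$.

## V. Results

The exchange rate between queries and samples is
$$\psi_d(Q)=\frac1{Q^{2/d}-1}.$$
This has order $d/\log Q$ when $\log Q\le d$, and order $Q^{-2/d}$ otherwise.

**Theorem 1 (Lower Bound for Linear Transfer).** *Suppose a $\delta$-sound algorithm solves a linear instance $(A,\mu)$ with $Q$ queries, and every $t_i=\mathbb EN_i$ is finite. For a suboptimal target arm $b$, consider the statement that every nonempty subset $S$ of its support satisfies*
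$$\sum_{i\in S}\frac{t_i}{A_{b,i}^2}\ \ge\ c\,\frac{|S|^2\,\psi_{|S|}(Q)}{\Delta_b^2}\log\frac1\delta. \tag{1}$$

*(a) The statement holds for all but at most $16Q$ suboptimal arms.*

*(b) If all queries are standard and $Q\le m/17$, it holds for every suboptimal arm.*

The proof replaces an unread target arm by a nonlinear one that beats $\star$ at a nearby mean vector $\lambda$. A query notices this only if $\lambda$ lies in a small simplex at a corner of its box. The algorithm must therefore cover its own uncertainty with $O(Q)$ simplices. This includes the coordinates on which $\star$ and $b$ agree.

For CPE, the cheapest allocation that makes every target interval narrower than its gap has cost of order
$$H_\Box=\inf\Big\{\sum_it_i:\ \sum_{i\in M}t_i^{-1/2}\le\Delta_M\text{ for every target arm }M\Big\}.$$

**Theorem 2 (Interval Separation Is Instance-Optimal).** *Fix any CPE instance.*

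*(a) If a $\delta$-sound algorithm solves it with $Q\le\min(e^K,m/17)$ standard queries, then*
$$\mathbb E\tau\ge c\,\frac{H_\Box\log(1/\delta)}{\log Q\,\log^2(eK)}.$$

*(b) Algorithm 1 is $\delta$-correct. With probability at least $1-\delta$, it uses $\tilde O(n+H_\Box\log(n/\delta)+\log(1/\delta))$ samples and standard queries on this instance.*

For TopK we can determine the extra cost up to constants. With $d=K-1$ and $\psi=\psi_d(Q)$, define
$$\Psi=\frac{d^2}{\Delta^2}\Big(d\log(1+\psi)+\psi\log\frac1\delta\Big).$$
A *raised* version of $\mu$ is obtained by increasing any of $\mu_1,\dots,\mu_{K-1}$, possibly by zero. Raising preserves $\Delta$ and cannot increase $H$.

**Theorem 3 (Query–Sample Trade-off for TopK).** *Fix any TopK instance $\mu$, and let $Q\le\binom nK/17$.*

*(a) If a $\delta$-sound algorithm solves $\mu$ with $Q$ standard queries, then $\mathbb E\tau\ge c\,(H+d^2\psi/\Delta^2)\log(1/\delta)$.*

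*(b) If it solves every raised version of $\mu$ with $Q$ standard queries and $T$ samples, then $T\ge c\,(H\log(1/\delta)+\Psi)$.*

*(c) Algorithm 2 is $\delta$-correct. If $\Delta\ge\Delta_0$, then with probability at least $1-\delta$ it uses at most $Q+1$ standard queries and $\tilde O(n+H\log(n/\delta))+C\Psi$ samples on $\mu$.*

The first term in (c) is the usual cost of LUCB. The price of generality is therefore $\Psi$:

| Number of queries | Order of $\Psi$ |
|---|---|
| $Q=K^{\Theta(1)}$ | $K^3\Delta^{-2}\,(\log K+\log(1/\delta)/\log K)$ |
| $Q=e^{\Theta(K)}$ | $K^2\Delta^{-2}\,(K+\log(1/\delta))$ |
| $Q\ge e^K$ | $Q^{-2/(K-1)}K^2\Delta^{-2}\,(K+\log(1/\delta))$ |

A polynomial loss remains even for very regular transfer functions.

**Proposition 1.** *Suppose soundness is required only when all components are nondecreasing, concave and 2-Lipschitz. Then Theorem 3(a) and (b) hold with both $\psi$ and $\log(1+\psi)$ replaced by $Q^{-2/d}$.*

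### A. Instantiations

**Linear Transfer Functions.** In the setting of Theorem 1(b), let $b$ be suboptimal with $s_b\ge2\log Q$. Then at least half of the source arms in its support satisfy
$$\mathbb EN_i\ge\frac{c}{\log Q}\cdot\frac{s_b^2A_{b,i}^2}{\Delta_b^2}\log\frac1\delta .$$
Up to logarithms, this is the number of pulls that Corollary 2 of [1] charges to the pair $(b,i)$.

**T-LUCB on TopK.** With probability at least $1-\delta$, the unmodified T-LUCB algorithm uses
$$\tilde O\big(n+(H+K^3/\Delta^2)\log(n/\delta)\big) \tag{2}$$
samples. When $Q\le\min(e^K,m/17)$, Theorem 3(a) matches this on every instance, apart from the initial pulls and logarithmic factors, one of which is $\log Q$.

**TopK with Arbitrary Queries.** Let $r=\lceil\log_2(17Q)\rceil\le K$. There is a TopK instance on which every $\delta$-sound algorithm that solves it with $Q$ queries has
$$\mathbb E\tau\ge c\,(K^3/r^4)\,H\log(1/\delta).$$
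The queries here need not be standard. The gap thus survives ranked lists and solvers that accept arbitrary side constraints.

## VI. Conclusion

We have shown that, under the access T-LUCB uses, generality has a polynomial price, and that T-LUCB pays close to the minimum on TopK.

The access model matters. Suppose a query could evaluate $\max_{a\ne M}\max_R(f_a-f_M)$. One such query on $R_0$ would then verify the guess of Algorithm 2 with no further samples. Our theorems show that this comparison cannot be simulated by subexponentially many confidence-bound queries.

We leave open the logarithmic factors in Theorem 2, and a corresponding characterization on nonlinear instances.

## Appendix A: Comparison with the TopK Bound from [1]

The bound stated in [1] for T-LUCB on TopK is $\tilde O(K^2H\log(1/\delta))$. Take $n=2K$, $\Delta=1/K$ and $\delta=0.1$. Place $K-1$ means at each of $\pm1$, and one at each of $\pm\Delta/2$.

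Here $H\le10K^2$, so the stated bound would give $\tilde O(K^4)$ samples and hence polynomially many queries. Theorem 3(a) then requires $\Omega(K^5/\log K)$ samples, a contradiction for large $K$.

The slip is in the maximum over target arms. Every $i\le K$ belongs to the optimal set, so its term is of order $K^2/\Delta^2$ rather than $K^2/(\mu_i-\bar\mu)^2$. This does not affect the general Theorem 2 of [1].

## Appendix B: Proofs of Results

### A. Miscellaneous Results

For $\alpha\ge1$ and $Q\ge 2$,
$$\frac{d\,Q^{-2/d}}{2\log Q}\le\psi_d(Q)\le\frac d{2\log Q},\qquad \psi_d(\alpha Q)\ge\frac{\psi_d(Q)}{2\alpha^2}. \tag{3}$$
The first pair follows from $x\le e^x-1\le xe^x$. The last follows from $(\alpha Q)^{2/d}-1\le\alpha^2(Q^{2/d}-1)+\alpha^2/d$ and $Q^{2/d}-1\ge1/d$.

Fix the transfer function, and suppose every $t_i=\mathbb E_\mu N_i$ is finite. By [10, Lemma 1], every event $\mathcal E$ determined by the run satisfies
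$$\tfrac12\sum_it_i(\lambda_i-\mu_i)^2\ge \mathrm{kl}(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E)), \tag{4}$$
where $\mathrm{kl}$ is the binary relative entropy.

If $p\ge1/8$ and $q\le\delta$, then $\mathrm{kl}(p,q)\ge \mathrm{kl}(1/8,\delta)\ge c\log(1/\delta)$. Indeed, $\mathrm{kl}(1/8,\delta)/\log(1/\delta)$ is positive and continuous on $(0,0.1]$ and tends to $1/8$ at zero. Hence, if a sound algorithm solves $(A,\mu)$ and $\star$ is suboptimal at $\lambda$,
$$\sum_it_i(\lambda_i-\mu_i)^2\ge c\log(1/\delta). \tag{5}$$
Any ties at $\lambda$ can be removed by an arbitrarily small perturbation.

**The hidden arm.** Fix a linear instance, a target arm $h\neq\star$, and a nonempty set $\mathcal B$ of target arms called *shields*. Given $\lambda\in\mathbb R^n$, $\eta>0$ and $\kappa\ge2$, let $f^\lambda$ be $A$ with arm $h$ replaced by
$$g(x)=A_\star\lambda+\eta-\kappa\sum_i\max_{a\in\mathcal B}\big(A_{a,i}(\lambda_i-x_i)\big)_+ .$$
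This function is additive and continuous. Since $g(\lambda)=A_\star\lambda+\eta$, the arm $\star$ is suboptimal in $(f^\lambda,\lambda)$.

For a box $R$ and a shield $a$, fix corners $x^+$ and $x^-$ of $R$ that maximize and minimize $A_ax$. We say that $R$ *exposes $\lambda$ through $a$* if, for $x=x^+$ or $x=x^-$, the numbers $D_i=A_{a,i}(x_i-\lambda_i)$ satisfy
$$\sum_i(D_i)_++(\kappa-1)\sum_i(D_i)_-\le(A_\star-A_a)\lambda+\eta. \tag{6}$$

**Lemma 1.** *Suppose the query $(R,\mathcal T)$ does not read $h$ under $A$. Suppose also that either $h\notin\mathcal T$, or $\mathcal T$ contains a shield through which $R$ does not expose $\lambda$. Then the query has the same answer under $f^\lambda$.*

*Proof.* The case $h\notin\mathcal T$ is immediate. Otherwise let $a$ be such a shield, and put
$$G(x)=A_\star\lambda+\eta-\kappa\sum_i(A_{a,i}(\lambda_i-x_i))_+\ \ge\ g(x).$$
The function $G$ is nondecreasing in each $A_{a,i}x_i$. Hence $\max_Rg\le G(x^+)$, and also $\min_Rg\le G(x^-)$.

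At either corner, $A_ax-G(x)$ equals the left side of (6) minus the right side, which is positive. Both bounds of $g$ are therefore strictly below the original bounds of $a$. They are then strictly below those of the original maximizers, which differ from $h$ and are unchanged. ∎

For $v\in\mathbb R^d$ and $w>0$, define the simplex
$$\Sigma(v,w)=\Big\{y\in\mathbb R^d:\ y_i\le v_i\text{ for all }i,\ \sum_i(v_i-y_i)\le dw\Big\}.$$

**Lemma 2.** *Let $|S|=d$ and $\kappa=d+1$. If (6) holds at a corner $x$ with right side at most $\Gamma$, then $(A_{a,i}\lambda_i)_{i\in S}\in\Sigma(v,2\Gamma/d)$, where $v_i=A_{a,i}x_i+\Gamma/d$.*

*Proof.* By (6), $D_i\ge-\Gamma/d$ for each $i$, and $\sum_{i\in S}D_i\le\Gamma$. So the numbers $v_i-A_{a,i}\lambda_i=D_i+\Gamma/d$, $i\in S$, are nonnegative and sum to at most $2\Gamma$. ∎

The next lemma gives a perturbation of small variance that escapes every simplex.

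**Lemma 3.** *For $z>1$ and $w>0$, there is a symmetric random vector $y\in\mathbb R^d$ with $\mathbb Ey_i^2\le18w^2(z^2-1)$ and $\mathbb P(y\in\Sigma(v,w))\le z^{-d}$ for every $v$.*

*Proof.* Put $\theta=(1-1/z)/w$, $\ell=3zw$ and $q=1/(3z-2)=1/(1+\theta\ell)$. Let $Y$ have independent coordinates, each with an atom of mass $q$ at $0$ and density $q\theta$ on $(0,\ell)$.

The quantity $\mathbb E[e^{-\theta(v_i-Y_i)};Y_i\le v_i]$ vanishes for $v_i<0$, equals $q$ on $[0,\ell]$, and decreases afterwards. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb P(Y\in\Sigma(v,w))\le(e^{\theta w}q)^d\le\big((3-2/z)q\big)^d=z^{-d}.$$
Also $\mathbb EY_i^2=9z^2w^2(z-1)/(3z-2)\le9w^2(z^2-1)$.

Take $y=Y-Y'$ for an independent copy $Y'$. Conditioning on $Y'$ only shifts $v$, so the probability bound is preserved. ∎

**Lemma 4.** *Let $y_i\sim\mathcal N(\xi_i,\sigma_i^2)$, $i\le d$, be independent, and put $x=(w^2/d)\sum_i\sigma_i^{-2}$. If $\mathbb P(y\in\Sigma(v,w))\ge1/Q$, then $x\ge c\log(1+\psi_d(Q))$.*

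*Proof.* The simplex has volume $(dw)^d/d!\le(ew)^d$. By the AM–GM inequality, the density of $y$ is at most $(x/(2\pi w^2))^{d/2}$. Hence
$$Q^{-2/d}\le2x. \tag{7}$$
If $x\le1/4$, this gives $\log(1+\psi_d(Q))=-\log(1-Q^{-2/d})\le4x$.

Now let $x>1/4$. Put $p=\mathbb P(\mathcal N(0,1)>16\sqrt{2x})$, so that $e^{-Cx}\le p\le1/4$. Put $\theta=p/(4w)$ and $\phi_i=\mathbb E[e^{-\theta(v_i-y_i)};y_i\le v_i]\le1$. At least $d/2$ coordinates have $w/\sigma_i\le\sqrt{2x}$, and each of them has $\phi_i\le1-p$:

- If $v_i\le\xi_i+16w$, then $y_i>v_i$ with probability at least $p$.
- Otherwise the integrand is at most $e^{-4p}\le1-2p$ on the event $y_i\le\xi_i$, which has probability $1/2$.

Therefore $1/Q\le e^{\theta dw}(1-p)^{d/2}\le e^{-dp/4}$. By (3), $\psi_d(Q)\le2/p\le2e^{Cx}$, which proves the claim because $x>1/4$. ∎

**Lemma 5.** *Let $Z\sim\mathcal N(0,I_d)$ and $\psi=\psi_d(Q)$. There are at most $Q$ boxes whose union contains $Z$ with probability at least $1-\delta$, each with side lengths summing to at most $dW$, where*
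$$W^2=C\Big(\log(1+\psi)+\frac\psi d\log\frac1\delta\Big).$$

*Proof.* We use $\mathbb Ee^{Z_i^2/4}=\sqrt2$ and consider two cases.

*Case 1: $Q^{1/d}\ge9$.* By Markov's inequality, $\|Z\|_2^2\le r^2=2d+4\log(1/\delta)$ with probability at least $1-\delta$. Take the grid cubes of side $9rQ^{-1/d}/\sqrt d$ that meet this ball.

They lie in the ball of radius $2r$, whose volume is at most $(2\pi e/d)^{d/2}(2r)^d$. Their number is thus at most $(2\sqrt{2\pi e}/9)^dQ\le Q$. Their side is at most $W$ because $Q^{-2/d}\le\log(1+\psi)\le\psi$.

*Case 2: $Q^{1/d}<9$.* Let $J=\min(d,\max(1,\lfloor\log_4Q\rfloor))$. Then $J\ge(\log Q)/3$, so (3) gives $d/J\le486\psi$.

Split the coordinates into $J$ groups of size at most $2d/J$, and let $Y_j$ be the largest $Z_i^2$ in group $j$. Since $\mathbb Ee^{Y_j/4}\le3d/J$, with probability at least $1-\delta$,
$$\sum_jY_j\le Jr^2,\qquad\text{where } r^2=4\log(3d/J)+4\log(1/\delta)/J.$$

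For each vector of positive integers $(k_j)$ with sum at most $2J$, take the centered box of half-width $r\sqrt{k_j}$ on group $j$. There are $\binom{2J}J\le Q$ such boxes. On the event above, the choice $k_j=\max(1,\lceil Y_j/r^2\rceil)$ gives one that contains $Z$.

By Cauchy–Schwarz, the sides of each box sum to at most $6dr$. Finally, $d/J\le486\psi$ gives $6r\le W$. ∎

### B. Results for Linear Transfer Functions

*Proof of Theorem 1.* Let $\mathcal E$ be the event that the algorithm returns $\star$ within $Q$ queries. On $\mathcal E$ it reads at most $2Q$ arms. So at most $16Q$ arms $h$ have $\mathbb P_\mu(\mathcal E,\ h\text{ is read})>1/8$. Call the remaining arms *rare*.

For (a), let $b$ be any rare suboptimal arm, and take $h=b$ and $\mathcal B=\{b\}$. For (b), let $b$ be any suboptimal arm, let $h\ne\star$ be rare, and take $\mathcal B=\{\star,b\}$. Such an $h$ exists because $m\ge16Q+2$. In both cases, a query whose set contains $h$ either reads $h$ or contains a shield.

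Let $\mathcal E_\lambda$ be the event that $\mathcal E$ occurs, $h$ is not read, and no queried box exposes $\lambda$ through a shield. Run the algorithm on $(A,\lambda)$ and $(f^\lambda,\lambda)$ with the same samples and internal randomness. By Lemma 1 and induction over the queries, the two runs agree whenever $\mathcal E_\lambda$ occurs in the first. Soundness gives
$$\mathbb P_{A,\lambda}(\mathcal E_\lambda)\le\delta\quad\text{whenever $(f^\lambda,\lambda)$ has a unique best arm.} \tag{8}$$

We now choose $\lambda$ at random. Put $d=|S|$, $\kappa=d+1$, $w=4\Delta_b/d$ and $z=(24Q)^{1/d}$. Take $y$ from Lemma 3, an independent $Z\sim\mathcal N(0,I_n)$, and $\rho>0$. Set
$$\lambda=\mu+\sum_{i\in S}\frac{y_i}{A_{b,i}}\,e_i+\rho Z .$$
Since $\lambda$ has a density and the rows of $A$ are distinct, (8) applies almost surely. Fix any $Q$ boxes, and let $\eta\le\Delta_b$. We make three observations.

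1. By symmetry, $(A_\star-A_b)\lambda\le\Delta_b$ with probability at least $1/2$.
2. On that event, Lemma 2 with $\Gamma=2\Delta_b$ shows that exposure through $b$ places $(A_{b,i}\lambda_i)_{i\in S}$ in one of $2Q$ fixed simplices. By Lemma 3, conditionally on $Z$, this has probability at most $2Qz^{-d}=1/12$.
3. Fix $j$ with $A_{\star,j}\neq0$. By (6), exposure through $\star$ requires $|A_{\star,j}(x_j-\lambda_j)|\le\eta$ at one of $2Q$ corners. This has probability at most $2Q\eta/(\rho|A_{\star,j}|)$. We choose $\eta$ so that this is at most $1/12$.

Thus $\lambda$ is unexposed with probability at least $1/3$, whatever the boxes are. Since $h$ is rare, Fubini's theorem gives
$$\mathbb E_\lambda\,\mathbb P_{A,\mu}(\mathcal E_\lambda)\ge\Big(\frac12-\frac18\Big)\cdot\frac13=\frac18.$$
Apply (4) to $\mathcal E_\lambda$ and average over $\lambda$. By (8) and the joint convexity of $\mathrm{kl}$,
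$$9w^2(z^2-1)\sum_{i\in S}\frac{t_i}{A_{b,i}^2}+\frac{\rho^2}2\sum_it_i\ \ge\ c\log\frac1\delta.$$
Let $\rho\to0$. Since $1/(z^2-1)=\psi_d(24Q)$, inequality (1) follows from (3). ∎

*Proof of Theorem 2(a).* We may assume $\mathbb E\tau<\infty$. Let $M^\star$ be the best set and put $\Lambda=\log(1/\delta)/\log Q$. We claim that every $S\subseteq M\setminus M^\star$ of size $k\ge1$ satisfies
$$\sum_{i\in S}t_i\ge c\,k^3\Lambda/\Delta_M^2.$$
For $k\ge\log Q$, this follows from Theorem 1(b) and (3). For $k<\log Q$, increase each mean in $S$ by $2\Delta_M/k$ and apply (5).

The $k$-th smallest $t_i$ in $M\setminus M^\star$ is therefore at least $ck^2\Lambda/\Delta_M^2$. Summing over $k$ gives, for a universal $C_1$,
$$\sum_{i\in M\setminus M^\star}t_i^{-1/2}\le C_1\Delta_M\log(eK)/\sqrt\Lambda .$$

Set $t_i'=4C_1^2\log^2(eK)\,t_i/\Lambda$ outside $M^\star$, and $t_i'=4K^2/\Delta^2$ on $M^\star$. Each part contributes at most $\Delta_M/2$ to the constraint for $M$, so $t'$ is feasible for $H_\Box$.

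Theorem 1(b), applied to the whole support of a second-best set, gives $K^3/\Delta^2\le C\,\mathbb E\tau/\Lambda$. Hence $H_\Box\le C\log^2(eK)\,\mathbb E\tau/\Lambda$. ∎

*Proof of Theorem 2(b).* On the good event each target interval contains its mean, so only $\star$ can be returned.

Choose integers $n_i$ with the following property: whenever all source intervals contain their means, the arms with $N_i\ge n_i$ contribute at most $\Delta_a/4$ in total to each target arm $a$. Such integers exist for every $f$ by continuity. For CPE we can take $n_i=t_\beta(t_i^{-1/2}/4)$, where $t$ is feasible for $H_\Box$ with sum at most $2H_\Box$.

Consider a round in which all source intervals contain their means and the algorithm does not stop. We claim that the interval of $B_t$ or $C_t$ contains $\bar\nu=\nu_\star-\Delta/2$. There are four alternatives to exclude.

1. Both lie above $\bar\nu$. But only one target mean does.
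2. Both lie below $\bar\nu$. But one of them has upper bound at least $U_R(\star)$.
3. Only that of $C_t$ lies above $\bar\nu$. This contradicts the choice of $B_t$.
4. Only that of $B_t$ lies above $\bar\nu$. Then the algorithm stops.

So some $a\in\{B_t,C_t\}$ has an interval of width at least $|\nu_a-\bar\nu|\ge\Delta_a/2$. With conditional probability at least $1/2$, the round then pulls an arm with $N_i<n_i$. At most $\sum_in_i$ rounds can do so.

Call a round a success if it makes such a pull, or the algorithm has stopped, or an interval has already failed. By the Azuma–Hoeffding inequality, more than $T/4$ of the first $T$ rounds are successes with probability at least $1-e^{-T/8}$. Taking $T=\lceil4\sum_in_i+8\log(2/\delta)\rceil$ and intersecting with the good event proves both claims. ∎

### C. Results for TopK

*Proof of Theorem 3(a).* We may assume $\mathbb E\tau<\infty$. Moving $\mu_i$ across $\bar\mu$ by a distance $3|\mu_i-\bar\mu|$ makes $[K]$ suboptimal. Applying (5) to each $i$ and summing gives $\mathbb E\tau\ge cH\log(1/\delta)$. The other term is Theorem 1(b) with $b=[d]\cup\{K+1\}$ and $S=[d]$. ∎

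*Proof of Theorem 3(b).* Abort the algorithm when it would exceed $T$ samples or $Q$ queries. By (a), it suffices to show that $T\ge c\,d^3\Delta^{-2}\log(1+\psi)$.

Draw $\lambda_i\sim\mathcal N(\mu_i+\rho\sqrt{2\log(100d)},\,\rho^2)$ independently for $i\le d$, and set $\lambda_i=\mu_i$ otherwise. Run the algorithm on TopK with means $\lambda$. Let $\mathcal E$ be the event that $\lambda$ is raised and the algorithm returns $\star=[K]$. Since $\lambda$ is raised with probability at least $0.99$, we have $\mathbb P(\mathcal E)\ge0.495$.

As before, some $h\ne\star$ has $\mathbb P(\mathcal E,\ h\text{ is read})\le1/8$. Use the shields $\star$ and $[d]\cup\{K+1\}$, with $\eta=\Delta$ and $\kappa=d+1$. For raised $\lambda$, the arm $h$ is uniquely best in $(f^\lambda,\lambda)$, so (8) applies. Some query therefore exposes $\lambda$ with probability at least $0.495-0.125-\delta>1/4$.

The right side of (6) is at most $2\Delta$ for both shields. By Lemma 2, exposure places $(\lambda_1,\dots,\lambda_d)$ in one of $4Q$ simplices with $w=4\Delta/d$, all determined by the transcript.

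Given the transcript, these coordinates are independent Gaussians with precisions $N_i+\rho^{-2}$. This holds because the likelihood factorizes over arms, and query answers depend only on the past. Hence, for some transcript, some simplex has posterior probability at least $1/(16Q)$. Lemma 4 gives
$$\frac{16\Delta^2}{d^3}\,(T+d\rho^{-2})\ge c\log(1+\psi_d(16Q)).$$
Let $\rho\to\infty$ and apply (3). ∎

*Proof of Theorem 3(c).* For any $f$, the good event fails with probability at most $\delta/4$. The translated boxes miss $(\mu_i)_{i\in S}$ with probability at most $\delta/4$. Outside these events, $\mu$ lies in a queried box, so any answer in step 3 is right. Steps 1–3 terminate, and step 4 fails with probability at most $\delta/2$. The algorithm is thus $\delta$-correct.

Now let $f$ be TopK, and suppose neither of the first two failures occurs. Consider an iteration of step 1 that does not stop, and put $w=\max(w_{i_0},w_{j_0})$. One of the best $K+1$ arms lies outside $M$, and $l_{i_0}$ is the $K$-th largest lower bound. Hence
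$$\mu_{K+1}-w\le u_{j_0}-w\le l_{j_0}\le l_{i_0}\le\mu_K .$$
So both $\mu_{i_0}$ and $\mu_{j_0}$ lie within $\Delta/2+w$ of $\bar\mu$.

If $M=[K]$, then $\Delta\le\mu_{i_0}-\mu_{j_0}\le\gamma+2w<4w$. Otherwise $u_{j_0}\ge\mu_K$ and $l_{j_0}\le l_{i_0}\le\mu_{K+1}$, so $\Delta\le w$. In both cases the pulled arm $i$ has $w_i\ge|\mu_i-\bar\mu|/3$. Step 1 therefore ends within its cap, after $\tilde O(n+H\log(n/\delta))$ pulls.

At that point $M=[K]$ and $\Delta\le\gamma+w_{i_0}+w_{j_0}\le2\gamma$. Step 2 then takes at most $d+C\Psi$ samples.

Each queried box $R$ lies in $R_0$, and its sides over $M$ sum to at most $\gamma/4+\gamma/2$. For every $M'\ne M$,
$$L_R(M)-U_R(M')\ge\gamma\,|M\setminus M'|-3\gamma/4>0.$$
The algorithm thus returns in step 3, after at most $Q+1$ queries. ∎

*Proof of Proposition 1.* Take $\kappa=2$, so that the components of $g$ are nondecreasing, concave and 2-Lipschitz. In place of Lemma 2, inequality (6) confines $(\lambda_i)_{i\le d}$ to an $\ell_1$ ball of radius $2\Delta$. This ball has volume at most $(ew)^d$, where $w=4\Delta/d$.

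For (a), replace Lemma 3 by the uniform distribution on a centered cube of side $ezw$. It gives every such ball probability at most $z^{-d}$, and it has $\mathbb Ey_i^2\le z^2w^2$. For (b), replace Lemma 4 by (7), whose proof uses only the volume. The rest of both proofs is unchanged. ∎

### D. Results for Instantiations

*a) Linear Transfer Functions:* Let $S$ consist of the $\lceil s_b/2\rceil$ arms in the support with the smallest $t_i/A_{b,i}^2$. By (1) and (3), the largest of these ratios satisfies the stated bound. So does the ratio of every arm of the support outside $S$.

*b) T-LUCB on TopK:* Work on the event that the source intervals of T-LUCB contain their means. Call arm $i$ *wide* if $i\le K$ and $w_i\ge\Delta/(4K)$, or if $i>K$ and $w_i\ge\bar\mu-\mu_i$. The number of pulls of wide arms is bounded by (2). It therefore suffices to rule out a round that neither stops nor pulls a wide arm.

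In such a round, suppose $P\in\{B_t,C_t\}$ has $u_i\ge\bar\mu$ for all $i\in P$. Any $i>K$ in $P$ is wide, with $w_i\ge\Delta/2$. The arm of largest width in $P$ is pulled and is not wide, so it has index at most $K$ and width below $\Delta/(4K)$. Consequently,
$$P=[K]\quad\text{and}\quad\sum_{i\le K}w_i<\Delta/4. \tag{9}$$

One of $B_t,C_t$ maximizes $U_R$, and its members have $u_i\ge\mu_K$. So (9) applies to it. Thus $[K]$ maximizes $U_R$, and $l_i>\mu_{K+1}$ for all $i\le K$, which gives $B_t=[K]$.

Put $u_{\rm in}=\min_{i\le K}u_i$ and $u_{\rm out}=\max_{j>K}u_j\le u_{\rm in}$. Then $U_R(C_t)=U_R(B_t)-(u_{\rm in}-u_{\rm out})$, and every $j>K$ in $C_t$ has $u_j=u_{\rm out}$. If $u_{\rm out}\ge\bar\mu$, then (9) applies to $C_t\neq[K]$, which is impossible. Otherwise $U_R(C_t)<U_R(B_t)-\Delta/2<L_R(B_t)$, and the algorithm stops.

*c) TopK with Arbitrary Queries:* Let $n=2K$ and $\Delta\le1/K$. Place $r$ means at each of $\pm\Delta/2$, and $K-r$ means at each of $\pm1$. Then $H\le10r/\Delta^2$.

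At least $\binom{2r}r-1>16Q$ suboptimal sets have gap at most $r\Delta$. By Theorem 1(a), one of them satisfies (1). Take $S$ to be its whole support. Since $\log Q\le r\le K$, inequality (3) gives
$$\mathbb E\tau\ge c\,\frac{K^3}{r^3\Delta^2}\log\frac1\delta,$$
and the stated bound follows. ∎
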